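# A Short Proof That Minimally Generalized Linear Interval Graph Patterns Can Be Found in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear interval graph pattern is an interval graph in which some pairwise nonadjacent simplicial vertices are variables, each to be replaced independently by a nonempty interval graph. Yamasaki and Shoudai proved that a minimally generalized pattern of this kind, explaining a given finite set of interval graphs, can be computed in polynomial time. We give a short, complete proof of their theorem with the same time bound. It works directly with graphs and needs no theory of PQ-trees. The only outside results used are the computation of one consecutive ordering of the maximal cliques, and bipartite matching.

**key words:** *interval graphs, graph structured patterns, minimal language problem, computational learning theory*

## 1. Introduction

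An *interval graph* is the intersection graph of a finite family of intervals on a line. To describe what several such graphs have in common, Yamasaki and Shoudai [15] introduced *linear interval graph patterns*. A pattern $g$ defines the language $L(g)$ of graphs obtained by substituting interval graphs for its variables. It *explains* a set $S$ if $S\subseteq L(g)$. The main theorem of [15] (Theorem 4 there) states that, for finite $S$, a pattern whose language is minimal among those explaining $S$ can be found in polynomial time.

The proof in [15] translates the problem into the labeled PQ-trees of Lueker and Booth [12] and relies on their isomorphism theorem. It defines a second substitution operation on trees and shows that it agrees with substitution on graphs. It then gives a tree matching algorithm, whose inductive correctness proof is omitted, and refines a tree pattern in two phases using four families of replacements.

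We avoid this translation. Starting from any consecutive ordering of the maximal cliques, a single closure rule splits a connected pattern without a universal vertex into a *frame* and smaller *parts*. An elementary argument shows that neither changing the ordering nor substituting for variables can alter the frame, except by a reflection (Lemma 2). This one lemma gives both the matching algorithm and a short list of sufficient refinements. A pigeonhole argument shows that inclusion of languages is the same as substitution (Lemma 1), so one greedy loop finishes the proof.

Several ideas come from earlier work. Greedy refinement is a standard method for pattern languages [1], [13], [14], as is testing inclusion on one specially chosen instance. Taking the refinements from a smallest input graph, and matching bottom-up with bipartite matchings, are both from [15]; see [8] for the same technique applied to list-restricted isomorphism. Our decomposition is a close relative of the trees in [10], [12], with frames in the role of Q-nodes. Uniqueness up to reflection is classical in substance. It appears in Gallai's theorem on prime graphs [5], recently reproved in [3], and in the overlap components of [4], [9]. Laubner [11] also propagates order information from an end clique. Our contribution is the short direct argument, not a new complexity result.

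Sect. 2 treats patterns and their decomposition, Sect. 3 solves the matching problem, and Sect. 4 proves the main theorem. Sect. 5 contains closing remarks.

## 2. Interval Graph Patterns

Graphs are finite and simple. As in [15], input graphs and substituted graphs are nonempty. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. The vertex $v$ is *simplicial* if $N(v)$ is a clique, and *universal* if $N[v]$ contains every vertex. All our patterns are linear, meaning that no variable label is repeated, so we omit the labels.

**Definition 1:** A *pattern* $g$ is a nonempty interval graph with a distinguished set of pairwise nonadjacent simplicial vertices, called *variables*. The other vertices are *constants*, and $|g|$ counts vertices of both kinds. Isomorphisms must respect the two kinds. A pattern is *trivial* if it consists of a single variable. An interval graph is regarded as a pattern without variables.

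**Definition 2:** A *substitution* $\theta$ assigns a pattern $x\theta$ to each variable $x$ of $g$. The pattern $g\theta$ is obtained by replacing each $x$ with a fresh copy of $x\theta$, joined completely to $N(x)$. We write $g[x/a]$ when $x$ is replaced by $a$ and the other variables are unchanged. We write $f\preceq g$ if $f\cong g\theta$ for some $\theta$; this relation is transitive. The pattern $g$ *matches* an interval graph $G$ if $G\preceq g$, and $L(g)$ is the set of interval graphs that $g$ matches.

Let $\mathcal C$ be the set of maximal cliques of a graph, and let $I_v=\{C\in\mathcal C\mid v\in C\}$. Two vertices $u,v$ are adjacent exactly when $I_u\cap I_v\ne\emptyset$. A *layout* is a linear order of $\mathcal C$ in which every $I_v$ is consecutive. We use two standard facts about graphs with $n$ vertices and $m$ edges.

**Fact 1** ([2], [4], [6]): A graph is an interval graph if and only if it has a layout. In that case it has at most $n$ maximal cliques, of total size $O(n+m)$, and these cliques and a layout can be computed in $O(n+m)$ time.

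**Fact 2** ([7]): A maximum matching of a bipartite graph can be computed in $O((n+m)\sqrt n)$ time.

A variable $x$ lies in just one maximal clique, $N[x]$, and this clique contains no other variable. In a layout of $g$, replace each $N[x]$ by the sequence of cliques $N(x)\cup C$, where $C$ runs through a layout of $x\theta$. The result is a layout of $g\theta$, which we call the *expanded layout*. In particular, $g\theta$ is indeed a pattern.

**Lemma 1:** For patterns $f$ and $g$, we have $L(f)\subseteq L(g)$ if and only if $f\preceq g$.

*Proof.* The "if" direction is transitivity. Conversely, obtain a graph $G$ from $f$ by substituting a path with $|g|+3$ vertices for every variable. By hypothesis we may write $G=g\tau$. This partitions the vertices of $G$ into $|g|$ classes: the single constants of $g$, and the vertex sets of the graphs $x\tau$.

Each substituted path $P$ therefore has two vertices in one class $X$. A vertex outside $X$ is adjacent to all of $X$ or to none of it. We claim that $P\subseteq X$. Otherwise some $u\in P\setminus X$ has a neighbor in $P\cap X$, and hence $P\cap X$ consists of exactly the two path neighbors of $u$. As $P$ has at least four vertices, one of these two has a further neighbor on $P$. That neighbor is outside $X$ and is not adjacent to the other one, a contradiction.

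Now shrink every path back to its variable. This turns $G$ into $f$, and it changes only the insides of the graphs $x\tau$, turning each into a pattern $x\theta$. Thus $f\cong g\theta$. □

We say that $I_v$ *crosses* a set $P\subseteq\mathcal C$ if it meets both $P$ and $\overline P=\mathcal C\setminus P$. In a connected graph, every nonempty proper subset $P$ of $\mathcal C$ is crossed. Otherwise the vertices with $I_v\subseteq P$ would be disconnected from the rest.

**Definition 3:** Let $g$ be a connected nontrivial pattern. A *decomposition* of $g$ divides it into a nonempty set of constants, the *spine*, and possibly empty induced subpatterns $g_1,\dots,g_r$, the *parts*. Each spine vertex receives a *span* $[i,j]\subseteq[1,r]$.

*Case 1: $g$ has a universal vertex.* Then it has a universal constant $u$, since a pattern with a universal variable is complete and has no other variable. Take the spine $\{u\}$, with $r=1$, span $[1,1]$, and $g_1=g-u$.

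*Case 2: $g$ has no universal vertex.* Fix a layout. Let $A$ be the largest set $I_v$ containing the first clique, and $Z$ the largest containing the last clique. The *cuts* form the smallest family that contains $\emptyset,A,\overline Z,\mathcal C$ and obeys the following rule:

$$\text{if $P$ is a cut and $I_v$ crosses $P$, then $P\setminus I_v$ and $P\cup I_v$ are cuts.}\tag{$*$}$$

All cuts are initial segments of the layout, so they divide it into consecutive nonempty *blocks* $X_1,\dots,X_r$. The part $g_i$ is induced by the vertices $v$ with $I_v\subseteq X_i$. The spine consists of the remaining vertices, namely those for which $I_v$ crosses a cut. They are constants, and at least one exists because $A$ is crossed. By $(*)$, each of them has $I_v=X_i\cup\dots\cup X_j$ for some $i<j$, and its span is $[i,j]$.

In both cases, the *frame* consists of $r$, the multiset of spans, and the set of indices of the nonempty parts. *Mirroring* a decomposition replaces each index $i$ by $r+1-i$.

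For example, the path $abcd$ has three blocks, each a single clique. Its spine is $\{b,c\}$, with spans $[1,2]$ and $[2,3]$, and its parts are $a,\emptyset,d$.

The frame and the parts determine $g$ up to isomorphism:

- two spine vertices are adjacent exactly when their spans meet;
- a spine vertex is adjacent to all of $g_i$ if its span contains $i$, and to none of $g_i$ otherwise;
- no edge joins two different parts.

Shrinking each nonempty part to one variable therefore gives a pattern $\hat g$, the *head* of $g$. It depends only on the frame, is unaffected by mirroring, and satisfies $g\preceq\hat g$.

**Lemma 2:** Let $g$ be a connected nontrivial pattern, decomposed with frame $F$ and parts $g_1,\dots,g_r$, and let $f\cong g\theta$. Then $f$ is connected and nontrivial. Every decomposition of $f$, mirrored if necessary, has frame $F$ and parts isomorphic to $g_1\theta,\dots,g_r\theta$. In particular, $\hat f\cong\hat g$.

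*Proof.* We may take $f=g\theta$. It is connected and nontrivial because $g$ is connected, contains a constant, and has a constant neighbor for each variable. In Case 1, the vertex $u$ remains universal in $f$, and $f-u=g_1\theta$. Any two universal constants are exchanged by an automorphism, so this case is complete. Assume Case 2.

*The expanded layout gives the stated decomposition.* For a set $P$ of maximal cliques of $g$, let $P^*$ be the set of maximal cliques of $f$ arising from them. A constant $v$ of $g$ has the interval $I_v^*$ in $f$. Every other vertex of $f$ has its interval inside some $\{C\}^*$, so it crosses no set $P^*$. In particular, $f$ has no universal vertex.

By connectivity, $A$ and $Z$ each contain at least two cliques, so they are intervals of constants. Hence $A^*$ and $Z^*$ are the largest initial and final intervals of $f$. By $(*)$, the cuts of $f$ are exactly the sets $P^*$ with $P$ a cut of $g$. Thus the frame is $F$ and the parts are $g_i\theta$.

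*Every other layout gives the same decomposition or its mirror.* From now on, $A$ and $Z$ denote the two end intervals of $f$ in the expanded layout. Both are inclusion-maximal among the sets $I_v$. Neither contains the other, since no vertex is universal.

Suppose that a second layout has a nonempty set $L$ of cliques to the left of $A$ and a nonempty set $R$ to its right. Choose $I_u$ crossing $L$ and $I_w$ crossing $R$. Both meet $A$, and by maximality neither contains $A$. So $I_u$ misses $R$ and $I_w$ misses $L$, which gives $I_u\cap I_w\subseteq A$. But both cross $A$, so both contain the clique that follows $A$ in the first layout. This is a contradiction.

Hence $A$, and likewise $Z$, is at an end of the second layout. They are at opposite ends because they are not nested. Reversing a layout exchanges the roles of $A$ and $Z$ and complements all cuts, so it only mirrors the decomposition. We may therefore assume that $A$ is initial and $Z$ is final in the second layout. By maximality, they are again the largest such intervals. Rule $(*)$ does not mention the layout, so it produces the same cuts. □

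**Definition 4:** A *decomposition tree* $T(g)$ has root $g$ and is built recursively. The children of a disconnected node are its components. The children of a connected nontrivial node are its nonempty parts, and this node stores its frame. Trivial nodes are leaves.

The tree is clearly computable in polynomial time. The sharper time estimate below serves only to recover the exact bound of [15].

**Lemma 3:** If $g$ has $n$ vertices and $m$ edges, then $T(g)$ has at most $n$ connected nodes and at most $2n$ nodes in all. Its frames have total size $O(n)$. The tree can be built in $O(n+m)$ time, with the spans of each frame and of its mirror sorted.

*Proof.* Every connected node contains a vertex that lies in none of its children, and every child of a disconnected node is connected. This gives the node counts. Each spine vertex contributes at most two cuts, so a frame has size linear in its spine. Different spines are disjoint.

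Compute one layout of $g$. Each child inherits a layout from a segment of its parent's layout, with the spine deleted, so the endpoints of the $I_v$ never need recomputing. Apart from applying $(*)$, a node with $k$ vertices is processed in $O(k)$ time by scanning and bucket sorting. Whenever $v$ lies in a part of a connected node, it has a neighbor in that node's spine. So $v$ lies in $O(1+\deg v)$ nodes, and this work totals $O(n+m)$.

To apply $(*)$ to a cut other than $\emptyset$ and $\mathcal C$, scan the clique of $g$ just before it, ignoring vertices outside the current node. Each gap between consecutive cliques is treated in at most one node, since no child extends across a cut. By Fact 1, these scans also total $O(n+m)$. □

## 3. Interval Graph Pattern Matching

A trivial pattern matches every interval graph. All other cases reduce to the children of the root.

**Lemma 4:** Let $g$ be a nontrivial pattern and $G$ an interval graph.

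1. Suppose $g$ is connected. Then $g$ matches $G$ if and only if $G$ is connected and, after mirroring if necessary, their frames are equal and each nonempty part $g_i$ matches the corresponding part $G_i$.
2. Suppose $g$ has components $g_1,\dots,g_k$ with $k\ge2$, and $G$ has $l$ components. Then $g$ matches $G$ if and only if (a) the $g_i$ can be assigned to distinct components of $G$ that they match, and (b) either $k=l$ or some $g_i$ is trivial.

*Proof.* Substitutions on different children of $g$ can be combined freely, by linearity. In (1), necessity is Lemma 2, and sufficiency holds because the frame and the parts determine the graph.

In (2), suppose $G\cong g\theta$. A nontrivial $g_i$ yields exactly one component, by Lemma 2. A trivial $g_i$ yields at least one, and matches each of them. This gives (a) and (b). Conversely, take the assignment in (a). If components are left over, add them to the graph substituted for a trivial $g_i$. □

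**Theorem 1:** Let $g$ be a linear interval graph pattern with $n$ vertices, and $G$ an interval graph with $N$ vertices. Given $T(g)$ and $T(G)$, one can decide in $O(nN^{1.5})$ time whether $g$ matches $G$.

*Proof.* Apply Lemma 4 bottom-up to all $O(nN)$ pairs consisting of a node of $T(g)$ and a node of $T(G)$. A test of type (1) takes time linear in the size of the frame from $T(g)$. By Lemma 3, these tests cost $O(nN)$ in total.

A test of type (2) fails at once if $k>l$. Otherwise it is a bipartite matching problem between $k$ and $l$ children, costing $O(kl\sqrt N)$ by Fact 2. The products $kl$ sum to $O(nN)$ over all pairs. □

## 4. Minimally Generalized Linear Interval Graph Patterns

A pattern $g$ is *minimally generalized* for $S$ if $S\subseteq L(g)$ and no pattern $f$ satisfies $S\subseteq L(f)\subsetneq L(g)$.

For an interval graph $G$, let $\mathcal A(G)$ consist of the pattern with two isolated variables, together with the heads of all connected nodes of $T(G)$. By Lemma 3, it has at most $|G|+1$ members. The next lemma shows that these are the only refinements we need.

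**Lemma 5:** If $g\theta$ matches $G$ and $x\theta$ is nontrivial, then $x\theta\preceq a$ for some $a\in\mathcal A(G)$.

*Proof.* If $x\theta$ is disconnected, take the two isolated variables. Otherwise write $G\cong g\tau$, where $x\tau\preceq x\theta$. By Lemma 2, the graph $x\tau$ is connected and has the same head as $x\theta$.

It therefore suffices to prove that, whenever $G\cong g\tau$ and $x\tau$ is connected, some node of $T(G)$ is isomorphic to $x\tau$. We use induction on $|g|$. If $g$ is trivial, take the root. Otherwise let $h$ be the child of $g$ containing $x$.

If $g$ is connected, then $h\tau$ is isomorphic to a part of $G$ by Lemma 2. If $g$ is disconnected, then $h\tau$ is connected, by assumption when $h$ is trivial and by Lemma 2 otherwise. So it is isomorphic to a component of the disconnected graph $G$. In both cases $h\tau$ is isomorphic to a child of $G$, and the induction hypothesis applies to $h$ and that child. □

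For $S=\emptyset$, a single constant is minimally generalized. For nonempty $S$ we use the following algorithm.

**Algorithm MINL**

1. Build $T(G)$ for every $G\in S$. Choose $G_0\in S$ with the fewest vertices.
2. Let $g$ be a single unmarked variable.
3. While $g$ has an unmarked variable $x$, do the following. If $S\subseteq L(g[x/a])$ for some $a\in\mathcal A(G_0)$, replace $g$ by $g[x/a]$, leaving the new variables unmarked. Otherwise mark $x$.
4. Output $g$.

**Theorem 2:** For every finite set $S$ of interval graphs, a minimally generalized linear interval graph pattern explaining $S$ can be computed in polynomial time. For nonempty $S$, Algorithm MINL does so in time
$$O\bigl(|S|\,(n_{\min}^3\,n_{\max}^{1.5}+m_{\max})\bigr),$$
where $n_{\min}$ and $n_{\max}$ are the least and greatest numbers of vertices, and $m_{\max}$ is the greatest number of edges, of a graph in $S$.

*Proof.* Put $n=n_{\min}$. Throughout the algorithm $S\subseteq L(g)$, and hence $|g|\le n$.

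*Running time.* Give each variable weight 1 and each constant weight 2. Every $a\in\mathcal A(G_0)$ contains two variables or a constant, so each replacement increases the total weight of $g$. There are thus at most $2n$ replacements. Marked variables stay in $g$, so there are at most $n$ markings.

Each round examines at most $n+1$ candidates, each with at most $2n$ vertices. A candidate and its tree are built in $O(n^2)$ time by Lemma 3, and tested against $S$ in $O(|S|\,n\,n_{\max}^{1.5})$ time by Theorem 1. There are $O(n^2)$ candidates in all. Adding $O(|S|(n_{\max}+m_{\max}))$ for Step 1 gives the stated bound.

*Minimality.* Let $g$ be the output, and suppose that $S\subseteq L(f)\subsetneq L(g)$. By Lemma 1, $f\cong g\theta$ for some $\theta$. Since $f\not\cong g$, some $x\theta$ is nontrivial. By Lemma 5, $x\theta\preceq a$ for some $a\in\mathcal A(G_0)$.

Let $g'$ be the pattern held by the algorithm when $x$ was marked. All later replacements concern other variables, so
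$$f\preceq g[x/a]\preceq g'[x/a].$$
Hence $S\subseteq L(g'[x/a])$, and $x$ would not have been marked. This contradiction completes the proof. □

## 5. Conclusions and Future Work

Theorems 1 and 2, together with Lemma 3, recover both polynomial time results of [15] with their original bounds. The structural information they need is contained in Lemma 2: substitution preserves the frame up to mirroring. Linearity cannot be dropped from Theorem 1 unless P = NP, by [15, Theorem 2]. It would be interesting to find other graph classes with similarly rigid frames, and to reduce the quadratic number of candidates tested by Algorithm MINL.
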